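# Optimizing Active Cyber Defense by Choosing a Target: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active cyber defense, the defender's benign worms compete with the attacker's malware for the nodes of a network. The main theorem of Lu, Xu and Yi gives a threshold rule for a defender who minimizes a discounted linear cost against an attacker of fixed power. That theorem is false as stated, so we prove a corrected version. We work in the same well-mixed model, with the attack power strictly between the defender's minimum and maximum powers, and find an optimal control from every initial state. The published upper threshold is correct whenever sustained defense is worthwhile, but the lower threshold must be replaced by an indifference point. The proof rests on one elementary observation: every control costs exactly as much as choosing a target at random, moving there at full speed, and staying there. It needs no minimum principle and no Bellman equation.

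**Keywords:** active cyber defense, optimal control, most rapid approach path, indifference threshold

## 1 Introduction

Malware benefits from the connectivity of the network it attacks. Active cyber defense gives the defender the same benefit by letting secure nodes recapture compromised neighbors [13]. Stronger defense costs more, so the defender must decide how much of the network is worth holding.

Lu, Xu and Yi [5] posed this question as a discounted optimal control problem. Their main result [5, Theorem 1] involves the two roots $i_1<i_2$ of a quadratic. It says that a defender who holds less than a portion $i_1$ of the network should give up, that one who holds exactly $i_1$ should stay there, and that one who holds more should move to $i_2$. The argument combines Pontryagin's principle, a Bellman equation, and a case analysis of an auxiliary differential equation.

This statement cannot be proved, because staying at $i_1$ is never optimal. The other prescriptions can fail as well. The control problem nevertheless has a short complete solution, which we give here.

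### 1.1 Our Contributions

We keep the model of [5], including its requirement that the attack power lie strictly inside the defender's range of powers.

First, we prove the corrected theorem (Theorem 1) for the linear recovery cost of [5]. It covers all measurable controls and all initial states. A time-shift argument (Lemma 1) reduces the choice of a control to the choice of one number, the target. The sign of the quadratic then leaves two possible targets, and one integral decides between them. The reduction holds for every continuous recovery cost.

Second, we determine exactly when the published rule is optimal (Corollary 1). With the other parameters fixed, it fails on an interval of initial states for all attack powers but one. We also correct the borderline case of [5, Theorem 2], and give a short common proof of the two fast optimal control theorems of [5], which are correct.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 presents the results and their implications. Section 5 lists open problems. The remaining proofs are in the Appendix. We use the following notation.

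| | |
|---:|:---|
| $\alpha_B,\alpha_R$ | powers of defender **B** and attacker **R**, with $\alpha_B\in[b,a]$ |
| $i_B(t),\ s(t)$ | the defender's portion of the nodes, and its log-odds |
| $\pi_B,\ u_B$ | the control, and the value of it that keeps the state still |
| $v,\ d$ | largest upward and downward speeds of $s$ |
| $z,\ k_B$ | discount rate, and weight of the detection cost |
| $\pi^c,\ s^c$ | the strategy with target $c$, and its trajectory |
| $\Delta$ | $z$ times the saving from moving to $i_2$ instead of giving up |

## 2 Related Work

The control problem comes from [5], which builds on the dynamics in [13] and on the botnet defense model in [1]. Paarporn and Xu [6] later studied a model with both active and reactive defenders. We know of no earlier correction or other proof of [5, Theorem 1].

The closest mathematical work concerns *most rapid approach paths*, which we call target strategies. The optimality of such paths in scalar problems that are linear in the velocity is classical, and we do not claim this principle as new. Removing the control by integration by parts is the method of Spence and Starrett [12]; see also [3, 9]. Sethi [10] used Green's theorem to treat a contagion model of advertising with several optimal equilibria. Rapaport and Cartigny [7, 8] studied competition between several such paths, obtaining necessary and sufficient conditions through viscosity solutions of Hamilton–Jacobi equations. Indifference points like ours are usually named after Skiba [11].

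Our proof replaces Green's theorem and the Hamilton–Jacobi theory by Lemma 1. We have not seen this lemma or its time-shift proof elsewhere, but it has familiar relatives. Reading a discount factor as an exponential lifetime is standard. Splitting a policy into a mixture of simple policies is known for Markov decision processes [2]. Our argument that the threshold is unique is an instance of variation diminishing [4]. None of these results is assumed below.

## 3 The Active Cyber Defense Model in Log-Odds

The defender chooses a measurable control $\pi_B:[0,\infty)\to[0,1]$, which sets its power to $\alpha_B=b+(a-b)\pi_B$. The state and the cost to be minimized are given by

$$
\frac{di_B}{dt}=(\alpha_B-\alpha_R)\,i_B(1-i_B),\qquad
J_B(\pi_B)=\int_0^\infty e^{-zt}\big(f_B(i_B(t))+k_B\pi_B(t)\big)\,dt. \tag{1}
$$

Here $z,k_B>0$, and the recovery cost $f_B$ is continuous on $[0,1]$. We assume throughout that

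$$
b<\alpha_R<a,\qquad\text{equivalently}\qquad u_B:=\frac{\alpha_R-b}{a-b}\in(0,1),
$$

as required in [5, Eq. (5)]. If $i_B(0)\in\{0,1\}$, the state cannot move and $\pi_B\equiv0$ is optimal. From now on $0<i_B(0)<1$.

Put $s=\ln\frac{i_B}{1-i_B}$ and $s_0=s(0)$, so that $i_B=\sigma(s):=1/(1+e^{-s})$. The dynamics become

$$
\dot s=(a-b)(\pi_B-u_B)\in[-d,v],\qquad d=\alpha_R-b,\quad v=a-\alpha_R. \tag{2}
$$

The defender thus moves a point on a line subject to two speed limits. A displacement $\xi$ takes time at least

$$
\tau(\xi)=\max\{\xi/v,\,-\xi/d\}.
$$

For $c\in[-\infty,\infty]$, the *target strategy* $\pi^c$ moves $s$ toward $c$ at full speed, using the control $1$ or $0$, and switches to $u_B$ on arrival. Its trajectory $s^c(t)$ is the point of the reachable interval $[s_0-td,\ s_0+tv]$ nearest to $c$. In particular, $\pi^{-\infty}\equiv0$ is the strategy of giving up.

## 4 Optimal Control Against a Non-Strategic Attacker

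### 4.1 Infinite-time Horizon Optimal Control

We first remove the control from the cost. Let $T$ be an exponential random variable with rate $z$, so that $\mathbb E[\psi(T)]=\int_0^\infty ze^{-zt}\psi(t)\,dt$. By (2), $\pi_B=u_B+\dot s/(a-b)$. Since $s$ is Lipschitz, integration by parts gives $\mathbb E[\dot s(T)]=z\,\mathbb E[s(T)-s_0]$. Hence

$$
zJ_B(\pi_B)=k_Bu_B+\mathbb E\big[G(s(T))\big],\qquad
G(r)=f_B(\sigma(r))+\frac{k_Bz}{a-b}(r-s_0). \tag{3}
$$

The cost therefore depends only on the distribution of $s(T)$. The following lemma, proved in Appendix A, describes these distributions.

**Lemma 1.** *For every control $\pi_B$ there is a random target $C\in[-\infty,\infty]$, independent of $T$, such that $s(T)$ and $s^C(T)$ have the same distribution. Consequently,*

$$
J_B(\pi_B)=\mathbb E\big[J_B(\pi^C)\big].
$$

Now take $f_B(i_B)=1-i_B$, as in [5]. Then $G'=-g$, where

$$
g(r)=\sigma(r)\big(1-\sigma(r)\big)-\frac{k_Bz}{a-b}.
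$$

Suppose $k_Bz<\frac14(a-b)$. Then $g$ has two zeros $s_1<s_2$, which are the log-odds of

$$
i_{1}=\frac12\Big(1-\sqrt{1-\tfrac{4k_Bz}{a-b}}\Big),\qquad
i_{2}=\frac12\Big(1+\sqrt{1-\tfrac{4k_Bz}{a-b}}\Big).
$$

It is positive between them and negative outside. The rule asserted to be optimal in [5, Theorem 1] is

$$
\pi_B=\begin{cases}
0&\text{if } i_B<i_1\text{ or } i_B>i_2,\\
u_B&\text{if } i_B=i_1\text{ or } i_B=i_2,\\
1&\text{if } i_1<i_B<i_2.
\end{cases} \tag{4}
$$

But $G$ is strictly increasing on $(-\infty,s_1]$ and strictly decreasing on $[s_1,s_2]$. By (3), staying at $i_1$ is strictly worse than giving up, and also strictly worse than moving to $i_2$.

The error can be located in [5, Appendix A]. Cases 4 and 5 there take an auxiliary function $y$ to vanish at $i_1$, whereas formula (23) of that appendix is strictly negative at $i_1$.

**Example.** The failure can be checked directly from (1). Let $a=1$, $b=0$, $\alpha_R=z=\frac12$ and $k_B=\frac49$. Then $i_1=\frac13$, $i_2=\frac23$ and $u_B=\frac12$. Staying still costs $2(1-i_B(0)+\frac29)$. With $\omega=e^{s_0}$, giving up costs

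$$
\int_0^\infty\frac{e^{-t/2}}{1+\omega e^{-t/2}}\,dt=\frac2\omega\ln(1+\omega).
$$

| $i_B(0)$ | cost of rule (4) | cost of $\pi_B\equiv0$ |
|:---:|:---:|:---:|
| $i_1=1/3$ | $16/9\approx1.778$ | $4\ln\frac32\approx1.622$ |
| $i_2=2/3$ | $10/9\approx1.111$ | $\ln3\approx1.099$ |

The correct rule is governed by the function

$$
\Delta(y)=\int_{-\infty}^{s_2}e^{-z\tau(r-y)}g(r)\,dr. \tag{5}
$$

**Theorem 1.** *Suppose $b<\alpha_R<a$, $f_B(i_B)=1-i_B$ and $0<k_Bz<\frac14(a-b)$. From any initial state in $(0,1)$, giving up is optimal if $\Delta(s_0)\le0$, and $\pi^{s_2}$ is optimal if $\Delta(s_0)\ge0$. If $\Delta(s_0)\neq0$, the optimal control is unique up to null sets. In feedback form:*

1. *If $\Delta(s_2)\le0$, then $\hat\pi_B\equiv0$ is optimal from every state.*
2. *If $\Delta(s_2)>0$, then $\Delta$ has exactly one zero $s^*$, and $i^*:=\sigma(s^*)<i_2$. An optimal strategy is*

$$
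\hat\pi_B=\begin{cases}
0&\text{if } i_B<i^*,\\
0\text{ or }1&\text{if } i_B=i^*,\\
1&\text{if } i^*<i_B<i_2,\\
u_B&\text{if } i_B=i_2,\\
0&\text{if } i_B>i_2.
\end{cases} \tag{6}
$$

The proof is in Appendix A. The *cyber security implications* are as follows.

- In case 2, a defender who starts above $i^*$ reaches the portion $i_2$ in finite time and holds it. This confirms the diminishing returns described in [5].
- In case 2, a defender who starts below $i^*$ should use minimum power, and then $i_B(t)\to0$. At $i^*$ both directions are optimal, but waiting is not.
- In case 1, no portion of the network is worth holding, even though the roots $i_1,i_2$ exist. The example above is of this kind.

The next result, proved in Appendix B, says how much of the published theorem survives.

**Corollary 1.** *Under the hypotheses of Theorem 1, rule (4) has the following properties.*

1. *It is never optimal from $i_1$. From a state in $(0,i_1)$ it is optimal exactly when $\Delta(s_0)\le0$. From a state in $(i_1,1)$ it is optimal exactly when $\Delta(s_0)\ge0$.*
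2. *For fixed $a,b,k_B,z$, exactly one $\alpha_R\in(b,a)$ makes it optimal from all states other than $i_1$. For every other $\alpha_R\in(b,a)$, it is suboptimal on an open interval of initial states.*
3. *From any state other than $i_1$, it is optimal among the controls whose trajectories do not cross $i_1$.*

For larger detection costs no comparison of targets is needed.

**Theorem 2.** *Suppose $b<\alpha_R<a$, $f_B(i_B)=1-i_B$ and $k_Bz\ge\frac14(a-b)$. Then $\hat\pi_B\equiv0$ is the unique optimal control, up to null sets.*

*Proof.* Here $g<0$ except at one point at most, so $G$ is strictly increasing. Every trajectory satisfies $s(t)\ge s^{-\infty}(t)$. The claim follows from (3). □

In particular, when $k_Bz=\frac14(a-b)$ the defender should not stop at $i_B=\frac12$, contrary to the first part of [5, Theorem 2].

### 4.2 Fast Optimal Control

The same coordinate simplifies the second problem of [5]. The defender must move from $i_0$ to $i_e$, where $0<i_0<i_e<1$. The arrival time $t_e$ is free, and the cost is

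$$
J_F=\int_0^{t_e}\big(1+\lambda h(\pi_B(t))\big)\,dt,\qquad\lambda>0.
$$

Let $L=\ln\frac{i_e(1-i_0)}{i_0(1-i_e)}$ be the distance in log-odds.

**Theorem 3** ([5, Theorems 3 and 4])**.** *Suppose $b<\alpha_R<a$. The constant control*

$$
p^*=\begin{cases}
1&\text{if } h(p)=p,\\
\min\big\{1,\ u_B+\sqrt{u_B^2+1/\lambda}\big\}&\text{if } h(p)=p^2
\end{cases}
$$

*is optimal, with arrival time $L/\big((a-b)(p^*-u_B)\big)$.*

The proof is in Appendix C. The implication is that the defender should use the power with the least cost per unit of progress in log-odds.

## 5 Conclusion

We corrected the infinite-horizon theorem of [5] and proved the corrected version by writing the cost of every control as an average over target strategies. The reduction does not use the linearity of $f_B$. It therefore also turns the control problem with a continuous nonlinear recovery cost, raised in [5], into a minimization over one variable.

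We leave two problems open. The first is the game with a strategic attacker, where [5, Theorem 5] also needs revision. In the third row of its Table 1, the attacker always uses power $b$, and a defender at $i_1$ stays there. Identity (3) remains valid for $\alpha_R=b$ and shows that moving to $i_2$ is a profitable deviation. The second problem is to find a substitute for Lemma 1 on a heterogeneous network, where the state is no longer a single number.

## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $r,\delta\ge0$. If $s(t)>s_0+r+\delta$, the speed limit forces $t>\delta/v$ and $s(t-\delta/v)>s_0+r$. Since $T$ is memoryless,

$$
\mathbb P\big(s(T)>s_0+r+\delta\big)\le e^{-z\delta/v}\,\mathbb P\big(s(T)>s_0+r\big).
$$

The same argument applies downward with speed $d$. Hence both

$$
p_+(r)=e^{zr/v}\,\mathbb P\big(s(T)>s_0+r\big),\qquad
p_-(r)=e^{zr/d}\,\mathbb P\big(s(T)<s_0-r\big)
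$$

are nonincreasing on $[0,\infty)$. They are also nonnegative and right-continuous, with $p_+(0)+p_-(0)\le1$. So they are the tails $\mathbb P(C>s_0+r)$ and $\mathbb P(C<s_0-r)$ of a random variable $C\in[-\infty,\infty]$, whose remaining mass lies at $s_0$. Take $C$ independent of $T$.

We have $s^C(T)>s_0+r$ exactly when $C>s_0+r$ and $T>r/v$. This event has probability $p_+(r)e^{-zr/v}=\mathbb P(s(T)>s_0+r)$. The lower tails agree in the same way, so the two distributions coincide. The cost identity follows from (3) and Fubini's theorem, since $|G(s^c(t))|=O(1+t)$ uniformly in $c$. □

*Proof of Theorem 1.*

**Step 1: The best target.** The trajectory $s^c$ passes each point $r$ between $s_0$ and $c$ at time $\tau(r-s_0)$. This happens before $T$ with probability $e^{-z\tau(r-s_0)}$. Since $G'=-g$ is bounded, (3) gives

$$
zJ_B(\pi^c)=k_Bu_B+G(s_0)-\int_{s_0}^{c}e^{-z\tau(r-s_0)}g(r)\,dr. \tag{7}
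$$

By the sign of $g$, this function of $c$ strictly increases on $[-\infty,s_1]$, strictly decreases on $[s_1,s_2]$, and strictly increases on $[s_2,\infty]$. Its minimum is therefore attained at $-\infty$ or $s_2$, and nowhere else. Moreover,

$$
zJ_B(\pi^{-\infty})-zJ_B(\pi^{s_2})=\Delta(s_0).
$$

By Lemma 1, no control costs less than the best target. This proves the optimality assertion.

**Step 2: Uniqueness.** If $\Delta(s_0)\ne0$, there is a single best target $c$. For any optimal control, Lemma 1 forces $C=c$ almost surely, so $s(T)$ and $s^c(T)$ have the same distribution. For every $t$,

$$
s(t)\ge s^{-\infty}(t)\qquad\text{and}\qquad |s(t)-s_2|\ge|s^{s_2}(t)-s_2|.
$$

Each inequality is strict unless the two trajectories in it agree at $t$. Taking expectations in the one corresponding to $c$ gives $s=s^c$ almost everywhere, and hence everywhere by continuity. By (2), $\pi_B=\pi^c$ almost everywhere.

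**Step 3: The threshold.** The continuous function $\Delta(y)$ has the same sign as

$$
N(y)=\int_{-\infty}^{s_2}e^{z[\tau(s_1-y)-\tau(r-y)]}g(r)\,dr.
$$

For fixed $r$, the exponent varies with $y$ only when $y$ lies between $r$ and $s_1$. There its slope is $z(1/v+1/d)$ if $r>s_1$, and the negative of this if $r<s_1$. In both cases the slope has the sign of $g(r)$. Thus the integrand is nondecreasing in $y$, and strictly increasing between $r$ and $s_1$. It follows that $N$ is strictly increasing on $(-\infty,s_2]$ and constant on $[s_2,\infty)$.

Substituting $r=y+\xi$ in (5) and using dominated convergence gives

$$
\lim_{y\to-\infty}\Delta(y)=-\frac{k_Bz}{a-b}\int_{\mathbb R}e^{-z\tau(\xi)}\,d\xi<0.
$$

So if $\Delta(s_2)\le0$, then $\Delta\le0$ everywhere. If $\Delta(s_2)>0$, then $\Delta$ has a single zero $s^*<s_2$, is negative below it, and is positive above it. Rule (6) generates $\pi^{-\infty}$ from below $s^*$ and $\pi^{s_2}$ from above it. At $s^*$ it generates one or the other, and both are optimal. □

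## B Proof of Corollary 1

*Proof.* **Part 1.** Rule (4) generates $\pi^{-\infty}$, $\pi^{s_1}$ or $\pi^{s_2}$ according as $s_0<s_1$, $s_0=s_1$ or $s_0>s_1$. Apply Step 1 above.

**Part 2.** The quantities $g,s_1,s_2$ do not depend on $\alpha_R$, and

$$
\Delta(s_1)=\int_{s_1}^{s_2}e^{-z(r-s_1)/v}|g(r)|\,dr-\int_{-\infty}^{s_1}e^{-z(s_1-r)/d}|g(r)|\,dr.
$$

As $\alpha_R$ runs from $b$ to $a$, the first integral decreases strictly to $0$ and the second increases strictly from $0$. Both vary continuously, so $\Delta(s_1)=0$ for exactly one $\alpha_R$. For that value, Step 3 gives $s^*=s_1$, and Part 1 gives optimality away from $i_1$. For any other value, $\Delta$ has a constant nonzero sign near $s_1$, and the criterion of Part 1 fails on one side of $s_1$.

**Part 3.** On $(-\infty,s_1]$ the function $G$ is increasing, so $G(s(t))\ge G(s^{-\infty}(t))$ for every trajectory confined to that half-line. On $[s_1,\infty)$ it decreases up to $s_2$ and then increases, so $G(s(t))\ge G(s^{s_2}(t))$ for every trajectory confined there. Apply (3). □

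## C Proof of Theorem 3

*Proof.* Consider $R(p)=(1+\lambda h(p))/(p-u_B)$ on $(u_B,1]$. Its derivative has the sign of $-1-\lambda u_B$ in the linear case, and of $\lambda p^2-2\lambda u_Bp-1$ in the quadratic case. So $p^*$ minimizes $R$. Therefore

$$
1+\lambda h(p)\ge R(p^*)(p-u_B)\qquad\text{for all }p\in[0,1],
$$

the case $p\le u_B$ being trivial. Integrating along any feasible control and using (2) gives $J_F\ge R(p^*)L/(a-b)$. The constant control $p^*$ attains this bound, at the stated arrival time. □
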